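\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newenvironment{cproof}{\par\noindent\emph{Proof of Claim:}}
{\hfill$\diamond$\par\medskip}

\def\Z{\mathbb{Z}}
\def\one{{\bf 1}}
\def\cS{{\cal S}}
\def\KL{{\rm KL}}
\def\eps{\epsilon}

\begin{document}

\title{\bf The sharp threshold for approximate multi-dimensional
nonlinear optimization on independence systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a nonlinear function of $d$ linear criteria
over an $n$-element independence system given by a linear-optimization
oracle. For $d=2$ and weight matrices whose columns are unit vectors, Lee,
Onn and Weismantel showed that a $\frac1{17}n$-best solution takes at least
$2^{\sqrt n/4}$ queries. We show that a $\rho n^2$-best solution takes
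$2^{\Omega(n)}$ queries for every $\rho<\frac18$, even with randomization,
whereas one query suffices for $\rho>\frac18$. We find the exact
second-order term of this threshold, and show that an $o(n^2)$-best
solution takes $2^{n/2-o(n)}$ queries, which is optimal. We prove
corresponding matching bounds for every fixed $d\geq2$.
\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be an {\em independence system}, that is, a
nonempty set closed downwards. For an integer $d\times n$ matrix $W$, whose
rows are $d$ linear criteria, and a function $f:\Z^d\rightarrow\Z$ that
combines them, we study the problem
\begin{equation}\label{NCO}
\min\{f(Wx)\ :\ x\in S\}\ .
\end{equation}
The only access to $S$ is a {\em linear-optimization oracle}, which answers
a query $c\in\Z^n$ with some maximizer of $cx$ over $S$. See \cite{Onn} for
the general theory. Approximation is measured by rank: a point $x^*\in S$ is
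{\em $r$-best} if the objective function takes at most $r$ distinct values
below $f(Wx^*)$ on $S$.

For $d=1$ and weights from a fixed finite set of positive integers, Lee, Onn
and Weismantel \cite{LOW1} find an $r$-best solution with constant $r$ in
polynomial time. In \cite{LOW2} they showed that this fails for $d=2$, even
if each column of $W$ is a unit vector. Using an Erd\H{o}s-Ko-Rado theorem
of Frankl \cite{Fra}, they proved that for infinitely many $n$, a
deterministic algorithm needs $2^{\sqrt n/4}$ queries to find a
$\frac1{17}n$-best solution. We know of no later improvement. Their theorem
leaves room in both parameters, since the objective function can take about
$n^2/4$ values and $S$ can have $2^n$ points.

In this note $d\geq2$ is fixed and, as in their theorem, {\em every column
of $W$ is a unit vector}. Let $R_d(n,q)$ be the least $r$ such that some
randomized algorithm making at most $q$ queries finds an $r$-best solution
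with probability at least $\frac23$, for all $W$, $f$, $S$ and every oracle
for $S$. Put
$$\rho_d\ :=\ \frac{1-1/d!}{d^d}\ ,\qquad
\gamma_d\ :=\ \frac{\sqrt{2d(d^2-1)(d!-1)}}{d!\,d^d}\ .$$
We prove that, as $t/\ln n\to\infty$ and $t/n\to0$,
\begin{equation}\label{mainA}
R_d(n,e^t)\ =\ \rho_d\,n^d-(\gamma_d+o(1))\,n^{d-1/2}\sqrt t\ ,
\end{equation}
and that, for a suitable constant $C$ and all $C\ln n\leq\tau\leq n/2$,
\begin{equation}\label{mainB}
R_d\left(n,2^{(1-1/d)n-\tau}\right)\ =\
\Theta\left(\frac{(n\tau)^{(d-1)/2}\,\tau}{\ln(n/\tau)}\right).
\end{equation}
The lower bounds are in Theorem \ref{lower} and the algorithms are in
Theorem \ref{upper}. For $d=2$ we have $\rho_2=1/8$ and $\gamma_2=\sqrt3/4$,
and the two theorems give the following.
\begin{itemize}
\item A $\rho n^2$-best solution takes $2^{\Omega(n)}$ queries if
$\rho<\frac18$. A single query gives an $(\frac18n^2+O(n))$-best solution.
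\item For a given target $r=r(n)$, an $r$-best solution can be found in
randomized polynomial time if and only if
$r\geq\frac18n^2-O(n^{3/2}\sqrt{\ln n})$.
\item An $o(n^2)$-best solution takes $2^{n/2-o(n)}$ queries. The query
complexity of the $\frac1{17}n$-best problem of \cite{LOW2} is
$2^{n/2-\Theta(n^{1/3}(\ln n)^{2/3})}$.
\end{itemize}

Our lower bounds follow \cite{LOW1,LOW2} in planting sets in a symmetric
system, and the symmetric system used for (\ref{mainA}) is the
$d$-dimensional form of the one in \cite{LOW2}. A similar planting is used
against demand queries in \cite{BDO}. We plant many independent random sets,
and we replace Frankl's theorem by a majorization argument that is accurate
enough to give the constants. Our algorithms, like those of \cite{LOW1},
minimize $f$ over the subsets of the oracle's answers. The algorithm for
(\ref{mainB}) uses the sample-and-extend idea of Fomin, Gaspers, Lokshtanov
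and Saurabh \cite{FGLS}. Sampling algorithms of this kind were shown to be
optimal, for a different oracle and a different notion of approximation, in
\cite{EKMNS}.

Two questions remain. When $\ln q$ is proportional to $n$, (\ref{mainB})
gives the order of $R_d(n,q)$ but not its leading constant. Also, our lower
bounds apply to the larger class of all $\{0,1\}$-valued matrices, but we do
not determine the threshold for that class.

\section{A $\rho n^d$-best solution with $\rho<\rho_d$ takes
$2^{\Omega(n)}$ queries}\label{SecLower}

\begin{theorem}\label{lower}
Fix $d\geq2$ and $\rho<\rho_d$. Every randomized algorithm that finds a
$\rho n^d$-best solution of problem (\ref{NCO}) with probability at least
$\frac23$ makes $2^{\Omega(n)}$ queries in the worst case, even when the
columns of $W$ are unit vectors and $f$ is an explicit function supported on
$\{0,1,\dots,n\}^d$.

\vskip.2cm\noindent
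More precisely, for each $\delta>0$ there is a constant $C$ such that, for
all $n\geq C$:
\begin{enumerate}
\item[\rm(a)] if $C\ln n\leq t\leq n/C$, then
$R_d(n,e^t)\geq\rho_dn^d-(\gamma_d+\delta)n^{d-1/2}\sqrt t$;
\item[\rm(b)] if $C\ln n\leq\tau\leq n/2$, then
$R_d(n,2^{(1-1/d)n-\tau})\geq C^{-1}(n\tau)^{(d-1)/2}\tau/\ln(n/\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from (a), which we prove with the function
(\ref{function}) below, by taking $t$ to be a small constant multiple of $n$.

We begin with notation for both sections. Regard $S$ as a family $\cS$ of
subsets of $N:=\{1,\dots,n\}$, and write $cX:=c\one_X$ and $WX:=W\one_X$,
where $\one_X$ is the indicator of $X$. The matrix $W$ splits $N$ into
{\em blocks} $N_1,\dots,N_d$ of sizes $m_1,\dots,m_d$, and
$WX=(|X_1|,\dots,|X_d|)$ with $X_i:=X\cap N_i$. So the image $W\cS$ is a
down-set of the box $B:=\prod_i\{0,\dots,m_i\}$. We write $y>k$ if $y_i>k_i$
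for every $i$. The all-ones vector of $\Z^d$ is $\one$ and its unit vectors
are $\one_j$. Finally, $m:=n/d$.

Adding fewer than $d$ elements that lie in no feasible set affects only the
constants $\delta$ and $C$. So in the constructions of this section we
assume that $d$ divides $n$, and take all $m_i=m$.

For a nonempty down-set $D\subseteq B$, let $\cS^*:=\{X:WX\in D\}$ and
\begin{equation}\label{function}
f(y)\ :=\ \left\{\begin{array}{ll}
-\sum_{i=1}^d(n+1)^{i-1}y_i & \mbox{if } y\in B\setminus D\ ,\\
0 & \mbox{otherwise}\ .\end{array}\right.
\end{equation}
Say that a query $c$ {\em exposes} $Y\subseteq N$ if some $Z\subseteq Y$ has
$cZ>\max\{cX:X\in\cS^*\}$.

\begin{claim}\label{hide}
Let $H\subseteq B\setminus D$ be nonempty. Suppose that for all $c\in\Z^n$
and $y\in H$, a uniformly random $Y$ with $WY=y$ is exposed by $c$ with
probability at most $\pi$. If $(q+1)|H|\pi<\frac23$, then $R_d(n,q)\geq|H|$.
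\end{claim}
\begin{cproof}
Choose such a set $Y^y$ independently for each $y\in H$, and let $\cS$
consist of $\cS^*$ and all subsets of the $Y^y$. Fix an oracle for $\cS^*$,
and let the oracle for $\cS$ give the same answer whenever that answer is
optimal over $\cS$. The function $f$ is negative and injective on $H$ and
nonnegative on $D$. Hence every $(|H|-1)$-best solution over $\cS$ lies in
$\cS\setminus\cS^*$.

Fix the random bits of an algorithm. Let $c^1,c^2,\dots$ be its at most $q$
queries, and $X$ its output, when it is run on $\cS^*$. If no query exposes
any $Y^y$, then the run on $\cS$ is identical and also outputs $X$. If
$X\in\cS\setminus\cS^*$, then $X$ is contained in some $Y^y$ and in no member
of $\cS^*$, so $\one_X$ exposes $Y^y$. Thus the algorithm can succeed on
$\cS$ only if one of at most $q+1$ fixed vectors exposes some $Y^y$. This has
probability at most $(q+1)|H|\pi$. Averaging over the random bits, we find an
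$\cS$ on which the success probability is less than $\frac23$.
\end{cproof}

Given $c$, order each block by nonincreasing value of $c$, and let $A_i(a)$
consist of the first $a$ elements of $N_i$.

\begin{claim}\label{dominate}
Let $k\in B$ and an integer $\ell\geq1$ satisfy $k+\ell(\one-\one_j)\in D$
for all $j$. Suppose that there are $\mu_1,\dots,\mu_d\geq0$ with sum $1$
such that, for each $i$,
$$|A_i(a)\setminus Y|\geq\mu_i(a-k_i)\ \mbox{ for }k_i<a\leq k_i+\ell\ ,
\qquad\mbox{and}\qquad |Y_i|\leq k_i+(1-\mu_i)\ell\ .$$
Then $c$ does not expose $Y$.
\end{claim}
\begin{cproof}
Let $X^j:=A_j(k_j)\cup\bigcup_{i\neq j}A_i(k_i+\ell)\in\cS^*$. Then
$$\sum_j\mu_j|X^j\cap A_i(a)|\ =\ \mu_i\min\{a,k_i\}+
(1-\mu_i)\min\{a,k_i+\ell\}\ \geq\ |Y\cap A_i(a)|\ .$$
Indeed, the inequality is trivial for $a\leq k_i$, is the first hypothesis
for $k_i<a\leq k_i+\ell$, and follows from the second for larger $a$. The
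positive part $c^+$ of $c$ is a nonnegative combination of the indicators of
the sets $A_i(a)$. So every $Z\subseteq Y$ has
$cZ\leq c^+Y\leq\sum_j\mu_jc^+X^j$. Each $c^+X^j$ is the value of $c$ on a
subset of $X^j$, and that subset lies in $\cS^*$.
\end{cproof}

We will need some standard estimates. Let
$\KL(x,z):=x\ln\frac xz+(1-x)\ln\frac{1-x}{1-z}$ for $0\leq x\leq1$ and
$0<z<1$. By Taylor's theorem,
\begin{equation}\label{taylor}
\KL(x,z)\ =\ \frac{(x-z)^2}{2\xi(1-\xi)}\ \geq\
\frac{(x-z)^2}{2\,(z(1-z)+|x-z|)}
\end{equation}
for some $\xi$ between $x$ and $z$. Recall from \cite[Section 11.1]{CT} that
$\binom{\ell}{x\ell}x^{x\ell}(1-x)^{(1-x)\ell}$ lies between $1/(\ell+1)$
and $1$. Since $2(x-\frac12)^2\leq\KL(x,\frac12)\leq4(x-\frac12)^2$, this
gives
\begin{equation}\label{binomial}
\frac{2^\ell}{\ell+1}\,e^{-4(b-\ell/2)^2/\ell}\ \leq\ \binom\ell b\ \leq\
2^\ell e^{-2(b-\ell/2)^2/\ell}\ .
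\end{equation}
Next, let $A$ and $Z$ be subsets of an $\ell$-set, of sizes $\alpha\ell$ and
$z\ell$ with $0<\alpha,z<1$, one fixed and the other uniformly random. Apply
the same bound to the three binomial coefficients of the hypergeometric
distribution. For each attainable value $(\alpha z-\Delta)\ell$ of
$|A\cap Z|$ we get
\begin{equation}\label{hyper}
\begin{gathered}
(\ell+1)^{-2}e^{-\ell I}\ \leq\
\Pr\big[\,|A\cap Z|=(\alpha z-\Delta)\ell\,\big]\ \leq\ (\ell+1)e^{-\ell I}\ ,\\
\mbox{where}\quad I\ :=\ \alpha\,\KL\Big(z-\frac\Delta\alpha\,,z\Big)
+(1-\alpha)\,\KL\Big(z+\frac\Delta{1-\alpha}\,,z\Big)\ .
\end{gathered}
\end{equation}

\vskip.2cm\noindent{\bf Part (a).}
In part (a) of both theorems, $\delta$ is fixed and $o(1)$ refers to the
limit $\min\{t/\ln n,\,n/t\}\to\infty$. It suffices to prove the bounds with
$O(\delta)$ in place of $\delta$. The constant in $O(\delta)$ will depend
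only on $d$, while other implied constants may also depend on $\delta$.

Let $\Sigma:=\{\sigma\geq0:\sum_{i=1}^d\sigma_i=1\}$, with the measure
$d\sigma_1\cdots d\sigma_{d-1}$ of total mass $1/(d-1)!$, and let
$P(\sigma):=\max_i(1-\sigma_i)\geq\frac12$. The mean of $\min_i\sigma_i$ over
$\Sigma$ is $\int_0^{1/d}(1-d\cdot x)^{d-1}\,{\rm d}x=d^{-2}$. Put
$$\eps:=\sqrt{\frac tm}\ ,\qquad V:=1-\frac1{d!}\ ,\qquad
M:=\int_\Sigma P=\frac{1-d^{-2}}{(d-1)!}\ ,\qquad\Gamma:=\sqrt{2dVM}\ .$$
Then $1/m\leq\eps^2=o(1)$ and
$$\rho_dn^d-\gamma_dn^{d-1/2}\sqrt t\ =\ m^d(V-\Gamma\eps)\ .$$
Given $k\in B$, we describe the points $y\in B$ with $y>k$ by the coordinates
\begin{equation}\label{coord}
\lambda_i:=\frac{m_i-y_i}{m_i-k_i}\in[0,1)\ ,\qquad
\Lambda:=\sum_i\lambda_i\ ,\qquad
\sigma:=\lambda/\Lambda\in\Sigma\quad(\mbox{if }\Lambda>0)\ .
\end{equation}
The next claim allows unequal blocks, for use in Section \ref{SecUpper}.

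\begin{claim}\label{count}
Suppose that $m_i-k_i=\Theta(m)$ for all $i$. Let $g$ be a function on
$\Sigma$ with $0\leq g\leq O(\eps)$ and Lipschitz constant $O(1)$. Among the
$\prod_i(m_i-k_i)$ points $y\in B$ with $y>k$, the fraction satisfying
$\Lambda\geq1+g(\sigma)$ is $V-\int_\Sigma g+O(\eps^2)$.
\end{claim}
\begin{cproof}
The cells $\lambda+\prod_i[0,1/(m_i-k_i))$ tile $[0,1)^d$ and have diameter
$O(\eps^2)$. The volume element is $\Lambda^{d-1}d\Lambda\,d\sigma$. A cell
on which the condition is sometimes true and sometimes false lies in a region
$|\Lambda-1-g(\sigma)|\leq O(\eps^2)$, which has volume $O(\eps^2)$. So we
may compute volumes instead of counting. The part of the cube with
$\Lambda\geq1$ has volume $V$. The shell $1\leq\Lambda<1+g(\sigma)$ has volume
$\int_\Sigma g+O(\eps^2)$. Its part outside the cube has
$\max_i\sigma_i\geq1-O(\eps)$, and hence volume $O(\eps^2)$.
\end{cproof}

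We now define the instance. Let
$$k_0:=\left\lceil\frac{\Gamma\eps m}{2dV}\right\rceil,\qquad
\kappa:=\frac{k_0}m\ ,\qquad\beta:=\eps^{2/3}\ ,\qquad
g(\sigma):=(1+\delta)\frac{\eps^2P(\sigma)}{2\kappa}\ ,$$
so that $\kappa$ and $g$ are of order $\eps$. With $k:=k_0\one$, let
$$D:=\{y\in B:\min_iy_i\leq k_0\}\ ,\qquad
H:=\Big\{y\in B\setminus D\ :\ \sum_{i:\,\lambda_i>\beta}\lambda_i
\geq1+g(\sigma)\Big\}\ .$$
A point $y>k$ with $\Lambda\geq1+g(\sigma)$ that is not in $H$ has some
$\lambda_i\leq\beta$ and has $1\leq\Lambda\leq1+O(\beta)$. There are
$O(\beta^2m^d)=o(\eps m^d)$ such points. Both $dV\kappa$ and
$M\eps^2/(2\kappa)$ equal $(\frac12+o(1))\Gamma\eps$, so Claim \ref{count}
gives
\begin{equation}\label{sizeH}
\frac{|H|}{m^d}\ \geq\ (1-\kappa)^d\Big(V-(1+\delta)\frac{M\eps^2}{2\kappa}\Big)
-o(\eps)\ \geq\ V-(\Gamma+O(\delta))\eps\ .
\end{equation}

Fix $c$ and $y\in H$. Write $g=g(\sigma)$, $P=P(\sigma)$ and
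$J:=\{i:\lambda_i>\beta\}$. For a uniformly random $Y$ with $WY=y$ and for
$i\in J$, let
$$\lambda_i^*\ :=\ \min_{k_0<a\leq m}\frac{|A_i(a)\setminus Y|}{a-k_0}\ ,
\qquad h_i\ :=\ \min\{g,\ \lambda_i-\lambda_i^*\}\ .$$
The choice $a=m$ shows that $h_i\geq0$. If $\sum_{i\in J}\lambda_i^*\geq1$,
choose $0\leq\mu_i\leq\lambda_i^*$ for $i\in J$ with sum $1$, and $\mu_i=0$
for $i\notin J$. Then Claim \ref{dominate} applies with $\ell=m-k_0$, its
second hypothesis being the case $a=m$ of the first. So if $c$ exposes $Y$
then $\sum_{i\in J}\lambda_i^*<1$, and the definition of $H$ gives
$\sum_{i\in J}h_i\geq g$.

\begin{claim}\label{tail}
Uniformly in $c$, $y\in H$, $i\in J$ and $0\leq h\leq g$,
$$\Pr[h_i=h]\ \leq\ (m+1)^3\exp\big(-(1-o(1))\,2m\kappa h/P\big)\ .$$
\end{claim}
\begin{cproof}
Assume $h>0$. Let $\mu:=\lambda_i-h$ and
$z:=|N_i\setminus Y|/m=(1-\kappa)\lambda_i$. Since $h=O(\eps)=o(\beta)$, we
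have $\mu=(1-o(1))\lambda_i>0$. If $h_i=h$, then for some $a=\alpha m$ with
$k_0<a<m$ we have $|A_i(a)\setminus Y|\leq\mu(a-k_0)$. Writing this
cardinality as $(\alpha z-\Delta)m$, we get
$\Delta\geq\alpha z-\mu(\alpha-\kappa)$. Moreover,
\begin{equation}\label{identity}
\alpha z-\mu(\alpha-\kappa)\ =\ (1-\alpha)\,\mu\kappa+\alpha\,(1-\kappa)h\ .
\end{equation}
Put $s_0:=\mu\kappa$, $s_1:=(1-\kappa)h$ and $v:=z(1-z)$. Then
$\Delta\geq\min\{s_0,s_1\}$ and $\Delta^2\geq4\alpha(1-\alpha)s_0s_1$.
By (\ref{taylor}), the exponent in (\ref{hyper}) satisfies
$$2I\ \geq\ \frac{\Delta^2}{\alpha v+\Delta}+\frac{\Delta^2}{(1-\alpha)v+\Delta}
\ =\ \frac{\Delta^2(v+2\Delta)}{\alpha(1-\alpha)v^2+v\Delta+\Delta^2}
\ \geq\ \frac{\Delta^2}{\alpha(1-\alpha)v+\Delta}\ .$$
Consequently
$$\frac1{2I}\ \leq\ \frac v{4s_0s_1}+\frac1{\min\{s_0,s_1\}}
\ =\ \frac{v+4\max\{s_0,s_1\}}{4s_0s_1}\ .$$
Since $\Lambda\geq1$ we have $1-\lambda_i\leq P$, and so
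$v\leq\lambda_i(P+\kappa)$. Also $\max\{s_0,s_1\}=O(\eps)=o(\lambda_i)$ and
$s_0s_1=(1-o(1))\lambda_i\kappa h$. Hence $I\geq(1-o(1))2\kappa h/P$. Now sum
(\ref{hyper}) over the at most $(m+1)^2$ choices of $a$ and
$|A_i(a)\setminus Y|$.
\end{cproof}

The $h_i$ are independent, and each takes at most $(m+1)^2$ values. Summing
over the tuples with $\sum_{i\in J}h_i\geq g$, we see that $c$ exposes $Y$
with probability at most
$$\pi\ :=\ (m+1)^{5d}\exp\big(-(1-o(1))\,2m\kappa g/P\big)
\ =\ e^{-(1+\delta-o(1))t}\ .$$
So $(e^t+1)|H|\pi=o(1)$, and (a) follows from Claim \ref{hide} and
(\ref{sizeH}).

\vskip.3cm\noindent{\bf Part (b).}
Here we remove many orthants from $B$ instead of one. Let $\zeta>0$ be a
sufficiently small constant depending on $d$, and let $C$ be large in terms
of $\zeta$. Put
$$L:=\ln(n/\tau)\geq\ln2\ ,\qquad
u:=\lfloor\zeta\tau/(2L)\rfloor\ ,\qquad w:=\zeta\sqrt{n\tau}\ ,$$
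so that $1\leq u\leq w$. Call $k$ a {\em corner} if
$k=\lfloor m/2\rfloor\one+2up$ for some $p\in\Z^d$ with $\sum_ip_i=0$ and
$0\leq p_1,\dots,p_{d-1}<\lfloor w/u\rfloor$. If $k$ is a corner and
$k\leq y\leq k+2u\one$, then $|y_i-m/2|\leq3dw\leq m/2$ for all $i$, so
$y\in B$. Let
$$D:=\{y\in B\ :\ \mbox{no corner $k$ has }y>k\}\ ,\qquad
H:=\bigcup_{k\ {\rm corner}}\big(k+\{1,\dots,u\}^d\big)\ .$$
The union is disjoint, so
$|H|=u^d\lfloor w/u\rfloor^{d-1}\geq u(w/2)^{d-1}$, which has the required
order.

If $k$ and $k'$ are distinct corners, then their coordinate sums agree, so
$k'_i\geq k_i+2u$ for some $i$. Hence $k+2u(\one-\one_j)\in D$ for every
corner $k$ and every $j$.

Fix $c$, a corner $k$ and $y\in k+\{1,\dots,u\}^d$, and let $Y$ be uniformly
random with $WY=y$. Call block $i$ {\em close} if
$|A_i(k_i)\setminus Y|<u$. If two blocks are not close, then Claim
\ref{dominate} applies with $\ell=2u$, with $\mu_i=\frac12$ on these two
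blocks and $\mu_i=0$ elsewhere. So $c$ can expose $Y$ only if at least $d-1$
blocks are close.

In a close block, $Y_i$ differs from $A_i(k_i)$ in at most $3u$ elements.
This leaves at most $(em/(3u))^{3u}\leq(n/u)^{3u}$ choices for $Y_i$. As
$x\ln(n/x)$ increases on $(0,n/e]$,
$$u\ln\frac nu\ \leq\ \frac{\zeta\tau}{2L}\Big(L+\ln\frac{2L}\zeta\Big)
\ =\ O\big(\zeta\ln(1/\zeta)\,\tau\big)\ .$$
By (\ref{binomial}), the total number of choices for $Y_i$ is at least
$2^me^{-O(\zeta^2\tau)}/(m+1)$. Both implied constants depend only on $d$.
The blocks are independent, so for small $\zeta$ the probability of exposure
is at most
$$\pi\ :=\ d\,(m+1)^{d-1}\,2^{-(d-1)m+\tau/2}\ .$$
For $q=2^{(d-1)m-\tau}$ and large $C$ we get
$(q+1)|H|\pi\leq n^{O(1)}2^{-\tau/2}<\frac23$. Claim \ref{hide} now gives (b).
\end{proof}

Part (a) also holds with the convex function
$$f(y)\ =\ (n+1)^d\max\{0,\ k_0+1-\min_iy_i\}-\sum_i(n+1)^{i-1}y_i\ .$$
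It agrees with (\ref{function}) on $B\setminus D$ and is positive on $D$,
so the proof of Claim \ref{hide} is unchanged.

\section{Nonadaptive algorithms match the lower bounds}\label{SecUpper}

\begin{theorem}\label{upper}
Fix $d\geq2$. If the columns of $W$ are unit vectors, then one query suffices
to find a $(\rho_dn^d+O(n^{d-1}))$-best solution of problem (\ref{NCO}), for
every independence system and every $f$.

\vskip.2cm\noindent
Moreover, for each $\delta>0$ there is a constant $C$ such that, for all
$n\geq C$, a randomized algorithm finds an $r$-best solution with probability
at least $\frac23$, using at most $q$ nonadaptive queries, time $qn^{O(1)}$,
and only comparisons of values of $f$, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $C\ln n\leq t\leq n/C$, \ $q=e^t$, \
$r=\rho_dn^d-(\gamma_d-\delta)n^{d-1/2}\sqrt t$;
\item[\rm(b)] $C\ln n\leq\tau\leq n/2$, \ $q=2^{(1-1/d)n-\tau}$, \
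$r=C(n\tau)^{(d-1)/2}\tau/\ln(n/\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The block sizes $m_i$ are now arbitrary. Each algorithm makes its queries and
forms the down-set $D\subseteq W\cS$ generated by $0$ and the images of the
answers. It then minimizes $f$ over $D$ and returns a subset of an answer (or
the empty set) having the minimizing image. The output is $|E|$-best, where
$E:=W\cS\setminus D$. So our task is to bound $|E|$.

The random queries come from lists of $T$ independent samples. An event of
probability at least $n^2/T$ fails to occur in such a list with probability
at most $e^{-n^2}$. We will use only $2^nn^{O(1)}$ events, from a collection
that does not depend on $\cS$ or $f$. So, with probability $1-o(1)$,
\begin{equation}\label{sample}
\mbox{each of these events having probability at least $n^2/T$ occurs in
its list.}
\end{equation}
We assume (\ref{sample}) from now on.

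\vskip.3cm\noindent{\bf One query.}
If a block is empty then $|E|\leq|B|=O(n^{d-1})$, so here and in part (a) we
assume that all $m_i\geq1$. Let $\Pi:=\prod_im_i\leq m^d$. Let $\omega$ and
$\nu$ be the volumes of the unions of the boxes $\prod_i[0,y_i/m_i]$ over
$y\in D$ and over $y\in W\cS$, respectively. Then $D$ and $W\cS$ have exactly
$\Pi\omega$ and $\Pi\nu$ points with all coordinates positive.

Ask the oracle to maximize $\sum_i|X_i|/m_i$, scaled to be integral, and let
$x_i:=|X_i|/m_i$ for the answer $X$. Every $y\in W\cS$ satisfies
$$\sum_i(1-y_i/m_i)\ \geq\ \sum_i(1-x_i)\ \geq\ 1-\prod_ix_i\ \geq\ 1-\omega\ .$$
This excludes a simplex from the unit cube, so
$\nu-\omega\leq1-(1-\omega)^d/d!-\omega$. As a function of $\omega\in[0,1]$,
the right-hand side equals $V$ at $0$ and has derivative at most $-\omega$.
Therefore
\begin{equation}\label{one}
|E|\ \leq\ \Pi\,(V-\omega^2/2)+O(n^{d-1})\ .
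\end{equation}
This proves the first statement. Note that (\ref{one}) holds for every list
of queries containing this one.

\vskip.3cm\noindent{\bf Part (a).}
We may assume that $\delta$ is rational and small in terms of $d$. Let
$\eta:=\delta^4$ and $T:=\lceil n^2e^{(1-\delta/2)t}\rceil$. For each $j$ and
each integer $a$ with $\eta m_j<a\leq m_j$, sample $T$ uniformly random
$a$-subsets $A$ of $N_j$. The events in (\ref{sample}) are
$|A\setminus Y|=b$, for $Y\subseteq N$ and $0\leq b\leq n$. For each sampled
$A$, and each $k\in B$ with $k_j<a$ and $k_i<m_i$ for all $i$, ask the oracle
to minimize the affine function
$$\Phi_{k,A}(X)\ :=\ \sum_{i\neq j}\frac{|N_i\setminus X|}{m_i-k_i}
\ +\ \eta\,\frac{|N_j\setminus X|}{m_j-k_j}
\ +\ (1-\eta)\,\frac{|A\setminus X|}{a-k_j}\ .$$
This takes $n^{O(1)}T\leq e^t$ queries. The choice $k=0$, $A=N_j$ is the
single query above.

We may assume that $|E|\geq m^d(V-\Gamma\eps)$, since otherwise we are done.
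Then (\ref{one}) gives $\omega=o(1)$ and $\Pi=(1-o(1))m^d$. As
$\sum_im_i=dm$, it follows that $m_i=(1+o(1))m$ for all $i$.

For the analysis we single out one vector $k$. Let $k_i$ be the largest value
of $y_i$ over the points $y\in D$ with $y_{i'}\geq(1-\eta)m_{i'}$ for all
$i'\neq i$, or $0$ if there is no such point. Put $\kappa_i:=k_i/m_i$ and
$\bar\kappa:=\frac1d\sum_i\kappa_i$. If $\kappa_i>0$, the union defining
$\omega$ contains the box with side $\kappa_i$ in direction $i$ and side
$1-\eta$ in the other directions. Hence $\kappa_i=o(1)$ and
\begin{equation}\label{omega}
\omega\ \geq\ (1-\eta)^{d-1}\sum_i\kappa_i-\sum_{i<i'}\kappa_i\kappa_{i'}
\ \geq\ (1-d\eta)\,d\bar\kappa\ .
\end{equation}

\begin{claim}\label{valid}
For this $k$, every queried function $\Phi_{k,A}$ is at least $1$ on all of
$\cS$.
\end{claim}
\begin{cproof}
Otherwise the oracle's answer $X$ has $\Phi_{k,A}(X)<1$. Let
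$x_i:=|X_i|/m_i$, and let $\phi_i\geq0$ be the contribution of block $i$ to
$\Phi_{k,A}(X)$. From the definition, and since $a>\eta m_j$, for every $i$
we have
$$\phi_i\geq1\ \mbox{ if }|X_i|\leq k_i\ ,\qquad
\phi_i\geq\eta(1-x_i)\ ,\qquad\phi_i\geq1-x_i/\eta\ .$$
Fix $i$. Then $|X_i|>k_i$. Since $WX\in D$, the definition of $k_i$ provides
an $i'\neq i$ with $x_{i'}<1-\eta$. So
$1>\phi_i+\phi_{i'}>1-x_i/\eta+\eta^2$, that is, $x_i>\eta^3$. As this holds
for all $i$, we get $\omega\geq\eta^{3d}$, contradicting $\omega=o(1)$.
\end{cproof}

Use the coordinates (\ref{coord}) for this $k$. Call a function $g$ as in
Claim \ref{count} {\em valid} if every $y\in W\cS$ with $y>k$ has
$\Lambda\geq1+g(\sigma)$. For valid $g$, Claim \ref{count} shows that at
least $\Pi(1-d\bar\kappa)(1/d!+\int_\Sigma g-O(\eps^2))$ points of $B$ lie
outside $W\cS$. Also $|B|=\Pi(1+O(\eps^2))$ and $|D|\geq\Pi\omega$. With
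(\ref{omega}) this gives
\begin{equation}\label{master}
\frac{|E|}\Pi\ \leq\ V-(V-d\eta)\,d\bar\kappa
-(1-d\bar\kappa)\int_\Sigma g+O(\eps^2)\ .
\end{equation}
Claim \ref{valid} with $A=N_j$ says that $g=0$ is valid. Since
$V-d\eta\geq\frac14$ and $|E|/\Pi\geq V-\Gamma\eps$, we conclude that
$d\bar\kappa\leq5\Gamma\eps$. To obtain a better valid function, define
$$\tilde\kappa_j:=\kappa_j+\delta\eps\ ,\qquad
g_j(\sigma):=(1-\delta)\frac{\eps^2(1-\sigma_j)}{2\tilde\kappa_j}\ ,\qquad
\Sigma_\delta:=\{\sigma\in\Sigma:\min_i\sigma_i\geq\delta\}\ .$$

\begin{claim}\label{gap}
If $Y\in\cS$ and $y=WY>k$ has $\sigma\in\Sigma_\delta$, then
$\Lambda\geq1+(1-\eta)g_j(\sigma)$ for every $j$.
\end{claim}
\begin{cproof}
Put $h:=g_j(\sigma)$ and $s:=\sigma_j\tilde\kappa_j$. We have
$\delta\leq\sigma_j\leq1-\delta$ and
$\delta\eps\leq\tilde\kappa_j\leq(5\Gamma+1)\eps$. As $\delta$ is small, both
$s$ and $h$ lie in $[\delta^2\eps,\ \eps/(2\delta)]$, and so
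$\delta^3\leq s/(s+h)\leq1-\delta^3$.

Suppose that $\Lambda<1+(1-\eta)h$. Since $\Lambda\geq1$, both
$\mu:=\lambda_j-h$ and $z:=|N_j\setminus Y|/m_j=(1-\kappa_j)\lambda_j$ equal
$\sigma_j+o(1)$. Define $a,b,\alpha,\Delta$ by
$$a\ =\ \alpha m_j\ :=\ \Big\lceil\frac{s\,m_j}{s+h}\Big\rceil\ ,\qquad
b\ =\ (\alpha z-\Delta)m_j\ :=\ \lfloor\mu(a-k_j)\rfloor\ .$$
Then $a>\max\{\eta m_j,k_j\}$. The identity (\ref{identity}), with $\kappa_j$
in place of $\kappa$, gives
$$0\ \leq\ \Delta\ \leq\ (1-\alpha)\mu\kappa_j+\alpha h+\frac1{m_j}
\ \leq\ (1+o(1))\frac{2sh}{s+h}\ .$$
As $\Delta=o(1)$, while $\alpha$ and $z$ stay away from $0$ and $1$, the value
$b$ of $|A\setminus Y|$ is attainable by an $a$-subset $A$ of $N_j$. By the
equality in (\ref{taylor}), its exponent in (\ref{hyper}) is
$$I\ =\ \frac{(1+o(1))\,\Delta^2}{2\alpha(1-\alpha)z(1-z)}
\ \leq\ (1+o(1))\frac{2sh}{\sigma_j(1-\sigma_j)}
\ =\ (1-\delta+o(1))\,\eps^2\ .$$
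So $|A\setminus Y|=b$ has probability at least
$e^{-(1-\delta+o(1))t}\geq n^2/T$. By (\ref{sample}) it holds for some sampled
$A$. For this $A$ we have $\Phi_{k,A}(Y)\leq\Lambda-(1-\eta)h<1$,
contradicting Claim \ref{valid}.
\end{cproof}

By Claim \ref{gap} and the validity of $0$, the function
$$g(\sigma)\ :=\ \min\Big\{(1-\eta)\max_jg_j(\sigma)\,,\
\max\{0,\ \min_i\sigma_i-\delta\}\Big\}$$
is valid. Since $g_j=o(1)$, it equals its first term on $\Sigma_{2\delta}$.
The integral of $\max_j\big((1-\sigma_j)/\tilde\kappa_j\big)$ over
$\Sigma_{2\delta}$ is a symmetric convex function of
$(\tilde\kappa_1,\dots,\tilde\kappa_d)$. So it does not increase when each
$\tilde\kappa_j$ is replaced by the mean $\tilde\kappa:=\bar\kappa+\delta\eps$.
Therefore
$$\int_\Sigma g\ \geq\ (1-\eta)(1-\delta)\frac{\eps^2}{2\tilde\kappa}
\int_{\Sigma_{2\delta}}P\ \geq\ (1-O(\delta))\frac{M\eps^2}{2\tilde\kappa}\ .$$
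Substituting in (\ref{master}) and using the inequality of the arithmetic and
geometric means, we obtain
$$\frac{|E|}{m^d}\ \leq\ \frac{|E|}\Pi\ \leq\
V-(1-O(\delta))\Big(dV\tilde\kappa+\frac{M\eps^2}{2\tilde\kappa}\Big)
+O(\delta)\eps\ \leq\ V-(\Gamma-O(\delta))\eps\ .$$
This proves (a).

\vskip.3cm\noindent{\bf Part (b).}
Let $\zeta>0$ be a sufficiently small constant depending on $d$. If
$\tau>\zeta n$, then the bound $|E|\leq|B|=O(n^d)$ suffices. So assume
$\tau\leq\zeta n$, and put $T:=\lceil n^22^{(1-1/d)n-2\tau}\rceil$. For each
$k\in B$ and each $j$, sample $T$ uniformly random sets
$K\subseteq N\setminus N_j$ with $|K_i|=k_i$ for all $i\neq j$. For each of
them query $(n+1)\one_K+\one_{N_j}$. This takes $d|B|T\leq q$ queries when $C$
is large. The events in (\ref{sample}) are $K\subseteq Y$, for $Y\subseteq N$.

Let $k\in E$, and let $Y\in\cS$ have $y:=WY\geq k$. Suppose that a set $K$
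sampled for $k$ and $j$ is contained in $Y$. Then the answer $X$ contains $K$
and has $|X_j|\geq y_j$. So $WX\geq k$ and $k\in D$, which is false. Hence, by
(\ref{sample}), for every $j$,
$$\prod_{i\neq j}\binom{y_i}{k_i}\Big/\binom{m_i}{k_i}\ <\ \frac{n^2}T
\ \leq\ 2^{2\tau-(1-1/d)n}\ .$$
Multiply these $d$ inequalities, take the $(d-1)$-th root and use
(\ref{binomial}), to get
\begin{equation}\label{thin}
\prod_i\binom{y_i}{k_i}\ <\ 2^{4\tau-n}\prod_i\binom{m_i}{k_i}
\ \leq\ 2^{4\tau}\exp\Big(-\frac2n\sum_i(k_i-m_i/2)^2\Big)\ .
\end{equation}
Taking $y=k$ shows that $|k_i-m_i/2|\leq\sqrt{2n\tau}$ for all $i$. Number the
blocks so that $m_1\geq n/d$. Then $k_1\geq n/(4d)$, and $E$ meets only
$O((n\tau)^{(d-1)/2})$ lines parallel to the first axis.

Let $L:=\ln(n/\tau)\geq\ln(1/\zeta)$ and $u:=\lceil8\tau/L\rceil\leq\tau$. Then
$$\binom{k_1+u}{k_1}\ \geq\ \Big(\frac n{4d\tau}\Big)^u\ \geq\ e^{uL/2}
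\ >\ 2^{4\tau}\ .$$
So (\ref{thin}) shows that $k+u\one_1\notin W\cS$ for every $k\in E$. Since
$W\cS$ is a down-set, each of the lines contains at most $u$ points of $E$.
Thus $|E|=O((n\tau)^{(d-1)/2}\tau/L)$, proving (b).
\end{proof}

Property (\ref{sample}) does not involve $\cS$ or $f$, so for each $W$ one
fixed list of queries serves all instances. Hence the query bounds
(\ref{mainA}) and (\ref{mainB}) hold for deterministic algorithms as well.

\end{document}
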